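# A Gaussian representation for plug-in estimators of integral functionals of the density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the remainder in the linearization of kernel plug-in estimators of integral functionals of a density on $\mathbb R^d$ and its derivatives up to order $k$. Suppose that these derivatives are bounded and integrable, the kernel is smooth and decays polynomially, and the integrand has a bounded Hölder Hessian. We show that the centered remainder, multiplied by $nh^{2k+d/2}$, is almost surely within $O(n^{-\varepsilon})$ of a Gaussian field, uniformly in $n^{\beta-1/d}\le h\le n^{-\beta}$, for each fixed small $\beta>0$. We compute the asymptotic mean and variance. When this variance stays away from zero, we obtain an exact law of the iterated logarithm for the remainder over regularly varying windows of bandwidths, and a central limit theorem for the estimator, centered at its mean, whenever $h\to0$ and $nh^d\to\infty$.

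*Keywords and phrases:* integral functionals, kernel density estimators, strong approximation, uniform in bandwidth, law of the iterated logarithm.

## 1. Introduction

Suppose that $X,X_1,X_2,\dots$ are i.i.d. random vectors in $\mathbb R^d$ with density $f$. Fix $k\ge0$, and write $Jg=(\partial^\alpha g)_{|\alpha|\le k}\in\mathbb R^N$ for the vector of derivatives of a function $g$ up to order $k$. We are concerned with the functionals
$$T(f)=\int_{\mathbb R^d}\Phi(Jf(x))\,dx. \tag{1.1}$$
For $d=1$ they include
$$\text{(i) }\int\Phi(f),\qquad\text{(ii) }\int (f^{(k)})^2,\qquad\text{(iii) }\int\Big(\sqrt{1+(f')^2}-1\Big). \tag{1.2}$$
For background on their estimation, see Birgé and Massart [2] and Giné and Mason [9].

Given a kernel $K$ and a bandwidth $0<h\le1$, put
$$K_h=h^{-d}K(\cdot/h),\qquad \widehat f_h=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad f_h=E\widehat f_h,\qquad\lambda=nh^{2k+d}.$$
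Linearizing the plug-in estimator $T(\widehat f_h)$ at $f_h$ gives
$$T(\widehat f_h)=T(f_h)+S_n(h)+R_n(h), \tag{1.3}$$
where
$$S_n(h)=\frac1n\sum_{i=1}^n\{Z_h(X_i)-EZ_h(X)\},\qquad Z_h(y)=\int\nabla\Phi(Jf_h(x))\cdot JK_h(x-y)\,dx.$$
The representation theorem of Mason, Nadaraya and Sokhadze [15] treats $d=1$ and one bandwidth sequence, for which $\lambda$ must grow faster than a logarithmic factor. It states that $R_n=O(\log n/\lambda)$ almost surely and $R_n=O_p(1/\lambda)$. Its authors leave uniformity in $h$ aside.

Our purpose is to replace this bound by a description of the remainder. Under the smoothness conditions of Section 2 we prove that, almost surely and uniformly in $n^{\beta-1/d}\le h\le n^{-\beta}$,
$$R_n(h)=ER_n(h)+\frac{\Gamma_{n,h}+O(n^{-\varepsilon})}{nh^{2k+d/2}}, \tag{1.4}$$
where $\Gamma$ is one centered Gaussian field that serves all $n$ and $h$. We find the asymptotic forms of $ER_n(h)$ and of the variance of $\Gamma_{n,h}$. When that variance stays away from zero, the centered remainder has exact almost sure order $\sqrt{h^d\log\log n}/\lambda$ along regularly varying bandwidths in this range, and we determine the constant. No growth of $\lambda$ is required. This matters in the proof, because for bounded $\lambda$ the terms of all orders in the Taylor expansion of $T$ can have the same size.

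The closest earlier results concern polynomial statistics. Hall [10] proved asymptotic normality of the integrated squared error. Giné and Mason [8] proved a law of the iterated logarithm for $\int(\widehat f_h-f_h)^2$ along a single bandwidth sequence. This is the case $d=1$, $k=0$, $\Phi(y)=y^2$, although they allow unbounded densities and we do not. Cattaneo, Crump and Jansson [5] developed limit theory for second order $U$-statistics whose linear and quadratic parts compete. Imai and Koike [11] approximate in distribution, at a fixed sample size, large vectors of $U$-statistics of fixed order with bandwidth dependent kernels. For nonlinear functionals without derivatives, Singh and Póczos [17] give exponential inequalities. Krebs [14] obtains strong invariance principles for stabilizing functionals in stochastic geometry. We know of no earlier result of the form (1.4) for nonquadratic $\Phi$.

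Several ideas in the proof come from elsewhere. A Taylor remainder concentrates at a scale set by both the trace and the operator norm of the noise covariance; for Gaussian shift models see Koltchinskii and Zhilova [13]. Deriving normality from concentration of a conditional variance is the principle behind the second order Poincaré inequalities of Chatterjee [7]. The blockwise coupling follows Berkes and Philipp [1], with a Lindeberg estimate for martingales of the kind used by Cattaneo, Masini and Underwood [6].

Section 2 contains the representation and its proof. Section 3 applies it to consistency, to limit laws for the estimator and to the examples (1.2). We do not study the rate of the smoothing bias $T(f_h)-T(f)$.

## 2. A Gaussian representation theorem

We begin with the hypotheses and the constants that enter the statements.

**Assumption on the density $f$.**

(F.i) $f$ has weak derivatives up to order $k$, and $Jf$ is bounded and integrable.

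**Assumptions on the kernel $K$.**

(K.i) $K\in C^k$, $\int K=1$, and $JK$ is bounded and integrable.

(K.ii) $K\in C^{k+1}$ and $|\partial^\alpha K(u)|\le C(1+|u|)^{-d-2}$ for $|\alpha|\le k+1$.

**Assumptions on $\Phi$.**

(Φ.i) $\Phi(0)=0$, and $\nabla\Phi$ is Lipschitz on $\mathbb R^N$.

(Φ.ii) The Hessian $H$ of $\Phi$ exists and satisfies $|H(y)-H(y')|\le C|y-y'|^\theta$ for some $\theta\in(0,1]$.

The letter $C$ denotes constants that do not depend on $n$ or $h$. Since $|\Phi(y)|\le C(|y|+|y|^2)$ and $Jf_h=K_h*Jf$, the quantities $T(f)$, $T(f_h)$ and $T(\widehat f_h)$ are finite.

**The limiting mean and variance.** For $0\le h\le1$ let
$$L_h=(h^{k-|\alpha|}\partial^\alpha K)_{|\alpha|\le k},$$
so that $L_0$ retains only the derivatives of order $k$. Let $\xi$ be the centered stationary Gaussian field with values in $\mathbb R^N$ and covariance
$$\Lambda(u)=E\xi(u)\xi(0)^\top=\int L_0(u+z)L_0(z)^\top dz.$$
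For $0<\lambda<\infty$ define
$$\rho_\lambda(y,w)=\lambda\big\{\Phi(y+w/\sqrt\lambda)-\Phi(y)-\nabla\Phi(y)\cdot w/\sqrt\lambda\big\},$$
and let $\rho_\infty(y,w)=\frac12w^\top H(y)w$. With $\zeta_{\lambda,x}(u)=\rho_\lambda(Jf(x),\sqrt{f(x)}\,\xi(u))$, set
$$m(\lambda)=\int E\zeta_{\lambda,x}(0)\,dx,\qquad v(\lambda)=\iint\operatorname{Cov}\big(\zeta_{\lambda,x}(u),\zeta_{\lambda,x}(0)\big)\,du\,dx. \tag{2.1}$$
The integral over $u$ is a variance of Breuer–Major type [4]. Under the five assumptions, $m$ and $v$ are bounded and continuous on $(0,\infty]$; see the end of the proof of Lemma 2.6.

Our first result needs only the weaker assumptions.

**Theorem 2.1.** *Assume (F.i), (K.i) and (Φ.i). For all $n\ge1$, $0<h\le1$ and $x\ge1$, with $q_x=\sqrt{xh^d}+x/\sqrt n$,*
$$E|R_n(h)|\le C/\lambda,\qquad P\big\{|R_n(h)-ER_n(h)|>C(q_x+q_x^2)/\lambda\big\}\le e^{-x}.$$
*In particular, along every sequence $h=h_n\le1$, almost surely $R_n(h)=O\big((1+h^d\log n)/\lambda\big)$.*

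For the main theorem, fix $0<\beta<1/(2d)$ and let
$$\mathcal I=\{(n,h):n\ge1,\ n^{\beta-1/d}\le h\le n^{-\beta}\}.$$
For any $t=(n,h)$ write
$$V_t=V_{n,h}=nh^{2k+d/2}\{R_n(h)-ER_n(h)\}.$$

**Theorem 2.2.** *Assume (F.i), (K.i), (K.ii), (Φ.i) and (Φ.ii).*

*(i) After adjoining a uniform random variable independent of the sample, one can construct a centered Gaussian field $(\Gamma_t)_{t\in\mathcal I}$, continuous in $h$, with $E\Gamma_s\Gamma_t=EV_sV_t$, such that for some $\varepsilon>0$, almost surely,*
$$\sup_{h:(n,h)\in\mathcal I}|V_{n,h}-\Gamma_{n,h}|=O(n^{-\varepsilon}). \tag{2.2}$$

*(ii) As $h\to0$ and $nh^d\to\infty$,*
$$\lambda ER_n(h)=m(\lambda)+o(1),\qquad EV_{n,h}^2=v(\lambda)+o(1), \tag{2.3}$$
*and, with the infimum over all $g_1,\dots,g_n\in L_2(f)$,*
$$\inf E\Big(T(\widehat f_h)-\sum_{i=1}^ng_i(X_i)\Big)^2=\frac{v(\lambda)+o(1)}{n^2h^{4k+d}}. \tag{2.4}$$

*(iii) Let $a_n\le b_n$ be regularly varying sequences with $(n,a_n),(n,b_n)\in\mathcal I$ for large $n$. Suppose that*
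$$\frac{\log(1+\log(b_n/a_n))}{\log\log n}\to\gamma,\qquad\liminf_{n\to\infty}\inf_{a_n\le h\le b_n}v(nh^{2k+d})>0.$$
*Then, for either sign, almost surely,*
$$\limsup_{n\to\infty}\sup_{a_n\le h\le b_n}\frac{\pm V_{n,h}}{\sqrt{2v(nh^{2k+d})\log\log n}}=\sqrt{1+\gamma}. \tag{2.5}$$

**Remark 2.3.** In [15], $\Phi$ has bounded second derivatives only near a cube containing the range of $Jf_h$, and the bandwidth condition serves to make $\sup_x|J\widehat f_h-Jf_h|\to0$ almost surely. Multiplying such a $\Phi$ by a smooth cutoff gives (Φ.i) and almost surely changes only finitely many $R_n$. Thus Theorem 2.1 contains the representation theorem of [15], with $\log n$ reduced to $1+h\log n$. Theorem 2.2 needs (K.ii) and (Φ.ii) in addition.

By (2.4), no other sum of independent terms $g_i(X_i)$ approximates the estimator better than $ET(\widehat f_h)+S_n(h)$ to leading order, as long as $v(\lambda)$ stays away from zero. In (2.5), $\gamma=0$ for a single sequence and $\gamma=1$ for a window between two different powers of $n$. We have not tried to optimize $\varepsilon$.

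**Notation and two inequalities.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L_2(\mathbb R^d;\mathbb R^N)$. We write $\|\cdot\|_p$ for the $L_p(P)$ norm of a real or Hilbert space valued random variable, and $E_i$ for conditional expectation given $X_1,\dots,X_i$.

**Pinelis's inequality** ([16], Theorem 4.1). *For martingale differences $M_i$ in a separable Hilbert space and $p\ge2$, with an absolute constant $C$,*
$$\Big\|\sum M_i\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum E_{i-1}\|M_i\|^2\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_i\|M_i\|\big\|_p.$$

**The Efron–Stein inequality** ([3], Theorem 3.1). *If $Q$ and $Q_j$ are square integrable functions of $X_1,\dots,X_n$, and $Q_j$ does not depend on $X_j$, then $\operatorname{Var}Q\le\sum_jE(Q-Q_j)^2$.*

For $t=(n,h)$ put
$$\kappa_{h,y}(x)=h^{-d/2}L_h\Big(\frac{x-y}h\Big),\qquad Y_{h,i}=\kappa_{h,X_i}-E\kappa_{h,X},\qquad W_t=\frac1{\sqrt n}\sum_{i=1}^nY_{h,i}.$$
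Then $W_t=\sqrt\lambda\,(J\widehat f_h-Jf_h)$, and so
$$\lambda R_n(h)=\Psi_t(W_t),\qquad\text{where }\Psi_t(w)=\int\rho_\lambda(Jf_h(x),w(x))\,dx.$$
The gradient of $\Psi_t$ is $\nabla\Psi_t(w)(x)=\nabla_w\rho_\lambda(Jf_h(x),w(x))$. It vanishes at $w=0$. It is Lipschitz in $w(x)$ at each point $x$, with the Lipschitz constant of $\nabla\Phi$. Finally, boundedness of $f$ and Young's inequality give
$$\|\kappa_{h,y}\|\le C,\qquad E\langle|g|,|\kappa_{h,X}|\rangle^2\le Ch^d\|g\|^2. \tag{2.6}$$

*Proof of Theorem 2.1.* The first bound follows from $|\Psi_t(w)|\le C\|w\|^2$ and $E\|W_t\|^2\le C$.

Let $W'=W_t-n^{-1/2}Y_{h,i}$, which does not depend on $X_i$. Then
$$\Psi_t(W_t)=\Psi_t(W')+n^{-1/2}\langle\nabla\Psi_t(W'),Y_{h,i}\rangle+O(1/n),$$
and $\|\nabla\Psi_t(W')-\nabla\Psi_t(W_t)\|\le Cn^{-1/2}$, with nonrandom error bounds. Applying $E_i-E_{i-1}$ and summing over $i$, we get
$$\Psi_t(W_t)-E\Psi_t(W_t)=\sum_{i=1}^n\big\{n^{-1/2}\langle G_{t,i},Y_{h,i}\rangle+e_{t,i}\big\},\qquad G_{t,i}=E_{i-1}\nabla\Psi_t(W_t), \tag{2.7}$$
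where the $e_{t,i}$ are martingale differences with $|e_{t,i}|\le C/n$.

Doob's inequality bounds the $L_p$ norm of $\max_i\|G_{t,i}\|$ by $C\|W_t\|_p$. Hence (2.6) and Pinelis's inequality give, for $p\ge2$,
$$\|\Psi_t(W_t)-E\Psi_t(W_t)\|_p\le Cq_p(\|W_t\|_p+1).$$
The same argument applies with $\|w\|^2$ in place of $\Psi_t(w)$. It yields $\|W_t\|_p^2\le C+Cq_p(\|W_t\|_p+1)$, and therefore
$$\|W_t\|_p\le C(1+q_p). \tag{2.8}$$
Combine the last two displays and use Markov's inequality with $p=2x$. The almost sure bound follows from the Borel–Cantelli lemma with $x=2\log n$. □

For the rest of this section all five assumptions hold, and all indices $t=(n,h)$ satisfy $nh^d\ge1$. Put
$$\delta_t=h^{d/2}+(nh^d)^{-1/2},\qquad U_{h,i}=h^{-d/2}Y_{h,i}.$$
On $\mathcal I$ we have $\delta_t\le2n^{-\nu}$, where $\nu=\beta d/2$. By (2.7), $V_t=\sum_iD_{t,i}$ is a sum of martingale differences satisfying
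$$|D_{t,i}-D'_{t,i}|\le C\delta_t/\sqrt n,\qquad D'_{t,i}=n^{-1/2}\langle G_{t,i},U_{h,i}\rangle. \tag{2.9}$$
We set $D_{t,i}=0$ for $i>n$. By (2.8), $\|G_{t,i}\|_p\le C_p$.

The first lemma shows that the conditional covariances of these differences are nearly deterministic.

**Lemma 2.4.** *For $t=(n,h)$, $s=(n',h')$, $p\ge2$ and nonrandom $g$,*
$$E|D_{t,i}|^p\le C_p\delta_t^{p-2}/n, \tag{2.10}$$
$$E\big|E_{i-1}(D_{s,i}D_{t,i})-E(D_{s,i}D_{t,i})\big|\le C(\delta_s+\delta_t)/\sqrt{nn'}, \tag{2.11}$$
$$\operatorname{Var}\langle G_{t,i},g\rangle\le Ch^d\|g\|^2. \tag{2.12}$$

*Proof.* We have $\|U_{h,i}\|\le C\sqrt n\,\delta_t$ and $E\langle g,U_{h,i}\rangle^2\le C\|g\|^2$. Together with (2.9), these give (2.10).

For $j<i$ let $G_t^j=E_{i-1}\nabla\Psi_t(W_t-n^{-1/2}\kappa_{h,X_j})$, which does not depend on $X_j$. The pointwise Lipschitz property gives
$$|G_{t,i}(x)-G_t^j(x)|\le Cn^{-1/2}|\kappa_{h,X_j}(x)|.$$
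By (2.6), for every random $g$ independent of $X_j$,
$$E\langle G_{t,i}-G_t^j,g\rangle^2\le Cn^{-1}h^dE\|g\|^2. \tag{2.13}$$
The Efron–Stein inequality now gives (2.12).

By (2.9) and (2.10), it suffices to prove (2.11) for $D'$ and $i\le n\wedge n'$. Let $\Sigma$ be the cross-covariance operator of $U_{h',i}$ and $U_{h,i}$. Its norm is at most $C$, and
$$\sqrt{nn'}\,E_{i-1}(D'_{s,i}D'_{t,i})=\langle G_{s,i},\Sigma G_{t,i}\rangle=:Q.$$
With $Q_j=\langle G_s^j,\Sigma G_t^j\rangle$ we have
$$Q-Q_j=\langle G_{s,i}-G_s^j,\Sigma G_t^j\rangle+\langle G_s^j,\Sigma(G_{t,i}-G_t^j)\rangle+O((nn')^{-1/2}).$$
By (2.13), $E(Q-Q_j)^2\le C\{h'^d/n'+h^d/n+1/(nn')\}$. Summing over $j<i$ gives $\operatorname{Var}Q\le C(\delta_s+\delta_t)^2$. □

Next we control increments in the metric $\Delta(s,t)=|\log(n/n')|+|\log(h/h')|$.

**Lemma 2.5.** *There is a $\vartheta\in(0,1)$ such that, for all $p\ge4$ and all $s,t\in\mathcal I$ with $\Delta=\Delta(s,t)\le1$,*
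$$\|V_s-V_t\|_p\le C_p\Delta^\vartheta. \tag{2.14}$$

*Proof.* Take $n\le n'$. Differentiating in $\log h$ and using (K.ii) and Young's inequality, we find
$$\|\kappa_{h,y}-\kappa_{h',y}\|+\sup_x|Jf_h-Jf_{h'}|\le C\Delta,\qquad E\langle g,U_{h,i}-U_{h',i}\rangle^2\le C\Delta^2\|g\|^2. \tag{2.15}$$
Also,
$$\nabla_w\rho_\lambda(y,w)=\int_0^1H(y+aw/\sqrt\lambda)w\,da,\qquad2\lambda\,\partial_\lambda\nabla_w\rho_\lambda(y,w)=\nabla_w\rho_\lambda(y,w)-H(y+w/\sqrt\lambda)w.$$
These identities imply
$$|\nabla_w\rho_\lambda(y,w)-\nabla_w\rho_{\lambda'}(y',w)|\le C\big(|y-y'|^\theta+|\log(\lambda/\lambda')|\big)|w|. \tag{2.16}$$
Consequently $\|\nabla\Psi_s(w)-\nabla\Psi_t(w)\|\le C\Delta^\theta\|w\|$.

The difference $W_s-W_t$ is a sum of independent centered terms. Of these, $n$ have norm at most $C\Delta/\sqrt n$, and the other $n'-n\le\Delta n'$ have norm at most $C/\sqrt{n'}$. So $\|W_s-W_t\|_p\le C_p\Delta^{1/2}$, and hence $\|G_{s,i}-G_{t,i}\|_p\le C_p\Delta^{\theta/2}$.

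For $i\le n$,
$$E_{i-1}(D_{s,i}-D_{t,i})^2\le\frac Cn\big(\|G_{s,i}-G_{t,i}\|^2+\Delta^2\|G_{s,i}\|^2+n^{-2\nu}\big).$$
For $n<i\le n'$ the left side is at most $C(1+\|G_{s,i}\|^2)/n'$. By (2.10), $\|\max_i|D_{s,i}-D_{t,i}|\|_p\le C_pn^{-\nu/2}$. Pinelis's inequality therefore gives
$$\|V_s-V_t\|_p\le C_p(\Delta^{\theta/2}+n^{-\nu/2}).$$
If $\Delta\ge\frac12n^{-3/\theta}$, this is (2.14) with $\vartheta=\nu\theta/6$.

Otherwise $n=n'$. We then use the nonrandom bounds $\|W_t\|\le C\sqrt n$, $\|W_s-W_t\|\le C\sqrt n\,\Delta$ and $h^{-d/2}\le\sqrt n$. They give $|V_s-V_t|\le Cn^{3/2}\Delta^\theta\le C\Delta^{\theta/2}$. □

The last calculation also shows that $V_{n,h}$ is continuous in $h$. We now identify the limiting moments.

**Lemma 2.6.** *Along any sequence $t=(n,h)$ with $\delta_t\to0$:*

*(a) the relations (2.3) hold, and $nED_{t,1}^2\to0$;*

*(b) $EV_sV_t\to0$ if $s=(n,h')$, $\delta_s\to0$ and $h'/h\to0$;*

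*(c) $E|E_{i-1}\{D_{t,i}z(X_i)\}|=o(n^{-1/2})$, uniformly in $i$ and in functions $z$ with $Ez(X)=0$ and $Ez(X)^2\le1$.*

*Proof.* Define
$$A_{t,i}(y)=h^{-d/2}\langle G_{t,i},\kappa_{h,y}\rangle=\int G_{t,i}(y+hu)\cdot L_h(u)\,du,$$
so that $\sqrt nD'_{t,i}=A_{t,i}(X_i)-\int A_{t,i}f$. Let $s=t$, or let $s$ be as in (b), and put $\lambda'=nh'^{2k+d}$. Suppose that $i/n\to r\in[0,1]$. Set $r'=r$ when $s=t$, and $r'=0$ otherwise. Write $\xi^r=r\xi+\sqrt{1-r^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$.

Form $W_s'$ in the same way as $W_s$, but with $X_i,X_{i+1},\dots$ replaced by independent copies. Then
$$E[G_{t,i}(x)G_{s,i}(x')^\top]=E[\nabla\Psi_t(W_t)(x)\,\nabla\Psi_s(W_s')(x')^\top].$$
Fix $u,u'$ and a Lebesgue point $y$ of $Jf$. The pair $(W_t(y+hu),W_s'(y+h'u'))$ is a sum of independent centered vectors bounded by $C(\delta_s+\delta_t)$. Moreover,
$$\operatorname{Cov}\big(\kappa_{h,X}(y+hu),\kappa_{h,X}(y+hu')\big)=\int L_h(u-z)L_h(u'-z)^\top f(y+hz)\,dz+O(h^d),$$
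which tends to $f(y)\Lambda(u-u')$. In case (b) the covariance between the two bandwidths is $O((h'/h)^{d/2})$. By Lindeberg's theorem the pair converges in law, together with its second moments, to $\sqrt{f(y)}\,(\xi(u),\xi^{r'}(u'))$. It can thus be coupled with its limit so as to converge in $L_2$.

We also have $Jf_h(y+hu)\to Jf(y)$, and likewise for $h'$. The maps $\nabla_w\rho_\lambda$ are Lipschitz in $w$ uniformly in $\lambda$, and they satisfy (2.16). Since $\sup_xE|W_t(x)|^2\le C$, dominated convergence applies in $(y,u,u')$, with majorant $Cf(y)|JK(u)||JK(u')|$. We obtain
$$\int E[A_{t,i}A_{s,i}]f=I(r')+o(1), \tag{2.17}$$
where
$$I(r)=\int f(y)E\big[\mathcal A_{\lambda,y}(\xi)\mathcal A_{\lambda',y}(\xi^r)\big]dy,\qquad\mathcal A_{\lambda,y}(\xi)=\int\nabla_w\rho_\lambda\big(Jf(y),\sqrt{f(y)}\,\xi(u)\big)\cdot L_0(u)\,du.$$

If $k\ge1$, then $\int L_0=0$, and stationarity gives $E\mathcal A_{\lambda,y}(\xi)=0$. If $k=0$, then $\lambda=nh^d\to\infty$ and $\nabla_w\rho_\lambda(y,w)\to H(y)w$, so $E\mathcal A_{\lambda,y}(\xi)\to0$ boundedly. In both cases $I(0)\to0$. Taking $i=1$ in (2.17) gives $\int A_{t,1}^2f\to0$, and hence $nED_{t,1}^2\to0$.

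Now let $Ez(X)^2\le1$. Then $\int A_{t,i}zf=\langle G_{t,i},g\rangle$, where $g=h^{-d/2}E[z(X)\kappa_{h,X}]$ has norm at most $C$ by (2.6). The mean of this variable is $\int A_{t,1}zf$. So (2.12) yields
$$E\Big(\int A_{t,i}zf\Big)^2\le Ch^d+\int A_{t,1}^2f\to0.$$
With (2.9), this proves (c). Taking $z=1$, it also turns (2.17) into $nE(D_{s,i}D_{t,i})=I(r')+o(1)$. Put $i=\lceil rn\rceil$ and integrate over $r\in(0,1]$. Bounded convergence gives (b), and for $s=t$ it gives
$$EV_t^2=\int_0^1I(r)\,dr+o(1).$$

Write $\phi=\rho_\lambda(Jf(y),\cdot)$. The Gaussian interpolation identity states that
$$\operatorname{Cov}\big(\zeta_{\lambda,y}(u),\zeta_{\lambda,y}(0)\big)=f(y)\int_0^1E\big[\nabla\phi(\sqrt{f(y)}\,\xi(u))^\top\Lambda(u)\,\nabla\phi(\sqrt{f(y)}\,\xi^r(0))\big]dr. \tag{2.18}$$
In the double integral over $(u,u')$ that defines $I(r)$, change variables to $(u-u',u')$, use stationarity, and integrate out $u'$. Comparison with (2.18) gives $\int_0^1I(r)\,dr=v(\lambda)$.

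Finally, $\lambda ER_n(h)=\int E\rho_\lambda(Jf_h(x),W_t(x))\,dx$. By the same local limit, the difference between this integrand and $E\zeta_{\lambda,x}(0)$ tends to zero almost everywhere. The difference is bounded by $C\{f+h^{-d}|JK(\cdot/h)|^2*f\}$, which converges in $L_1$. The generalized dominated convergence theorem completes (a).

The bound $Cf(y)^2|\Lambda(u)|$ for (2.18), and the bound $E|\zeta_{\lambda,x}(0)|\le Cf(x)$, also show that $v$ and $m$ are bounded and continuous. □

We shall use Lindeberg's replacement argument in the following standard form. Here $|\cdot|$ denotes the Euclidean norm of a vector or a matrix.

**Lemma 2.7.** *Let $M_i$ be finitely many martingale differences in $\mathbb R^\ell$, and let $M_i^*$ be independent centered Gaussian vectors with covariances $\Sigma_i$. For $0<\tau\le1$, the Wasserstein distance $\mathcal W_1$ between the laws of $\sum M_i$ and $\sum M_i^*$ is at most*
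$$C\sqrt\ell\,\Big(\tau+\tau^{-2}\sum_i\big\{E|E_{i-1}M_iM_i^\top-\Sigma_i|+E|M_i|^3+E|M_i^*|^3\big\}\Big),$$
*where $C$ is absolute.*

*Proof.* Convolve a 1-Lipschitz test function with $N(0,\tau^2\mathrm{Id})$. This changes it by at most $\tau\sqrt\ell$. The second and third directional derivatives of the result are bounded by $C/\tau$ and $C/\tau^2$. Take the $M_i^*$ independent of the martingale, and replace $M_i$ by $M_i^*$ one index at a time, expanding to third order about $\sum_{j<i}M_j+\sum_{j>i}M_j^*$. The linear terms have mean zero, and the others give the stated bound. □

*Proof of Theorem 2.2.* **Part (i).** The argument uses only continuity in $h$ and the bounds (2.10), (2.11) and (2.14).

Put $\eta=\nu/75$ and $\mathcal I_j=\{t\in\mathcal I:2^j\le n<2^{j+1}\}$. Divide $\mathcal I_j$ into at most $C(j+1)2^{2\eta j}$ cells of $\Delta$-diameter at most $2^{-\eta j}$. Choose one point from each cell, and call the resulting set $\mathcal G_j$. Define the random vectors
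$$\mathbf M_l=\Big(\sum_{2^l\le i<2^{l+1}}D_{t,i}\ :\ t\in\bigcup_{l\le j\le2l}\mathcal G_j\Big),\qquad l\ge0.$$
The dimension of $\mathbf M_l$ is $\ell\le C2^{5\eta l}$.

On an auxiliary space, take a centered Gaussian family $(\Gamma_t,\mathbf M_l^*)$ with the same covariances as $(V_t,\mathbf M_l)$. The $\mathbf M_l^*$ are independent, because martingale increments are orthogonal. The field $\Gamma$ inherits (2.14), so we may take it continuous in $h$.

Apply Lemma 2.7 to $\mathbf M_l$ conditionally on $X_1,\dots,X_{2^l-1}$, with $\Sigma_i$ equal to the unconditional covariance of the $i$th increment. By (2.10) and (2.11), the sum in that lemma has expectation at most $C\ell^22^{-\nu l}$. With $\tau=2^{-\nu l/3}$ we get
$$E\,\mathcal W_1\big(\mathcal L(\mathbf M_l\mid X_1,\dots,X_{2^l-1}),\mathcal L(\mathbf M_l^*)\big)\le C\ell^{5/2}2^{-\nu l/3}\le C2^{-\nu l/6}.$$

Optimal couplings can be chosen to depend measurably on their marginals ([19], Corollary 5.22). Split the adjoined uniform variable into a sequence of independent ones. Using the $l$th of these and $X_1,\dots,X_{2^{l+1}-1}$, realize $\mathbf M_l^*$ on the original space so that
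$$E|\mathbf M_l-\mathbf M_l^*|\le C2^{-\nu l/6}.$$
Given $X_1,\dots,X_{2^l-1}$ and the earlier uniform variables, $\mathbf M_l^*$ has its prescribed nonrandom law. The vectors so constructed are therefore independent. One further uniform variable lets us realize $\Gamma$ with the correct joint law with $(\mathbf M_l^*)_{l\ge0}$, by the transfer theorem ([12], Theorem 6.10).

By the Borel–Cantelli lemma, $|\mathbf M_l-\mathbf M_l^*|=O(2^{-\nu l/7})$ almost surely. For $t\in\mathcal G_j$, both
$$V_t-\sum_{j/2\le l\le j}\mathbf M_{l,t}\qquad\text{and}\qquad\Gamma_t-\sum_{j/2\le l\le j}\mathbf M^*_{l,t}$$
have variance $\sum_{i<2^{\lceil j/2\rceil}}ED_{t,i}^2\le C2^{-j/2}$. Chebyshev's inequality and a union bound show that they are almost surely $O(2^{-j/8})$, uniformly on $\mathcal G_j$. Hence
$$\max_{t\in\mathcal G_j}|V_t-\Gamma_t|=O(2^{-\nu j/14})\quad\text{a.s.}$$

It remains to fill in the cells. The index set is two dimensional, so (2.14) and the chaining inequality ([18], Corollary 2.2.5) give, for $p>2/\vartheta$ and every $Q\subset\mathcal I$ of diameter at most $a\le1$,
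$$\Big\|\sup_{s,t\in Q}|V_s-V_t|\Big\|_p+\Big\|\sup_{s,t\in Q}|\Gamma_s-\Gamma_t|\Big\|_p\le C_pa^\vartheta. \tag{2.19}$$
Take $p>4/\vartheta$. The probability that $V$ or $\Gamma$ oscillates by more than $2^{-\eta\vartheta j/2}$ on some cell of $\mathcal I_j$ is then summable in $j$. This proves (2.2) with $\varepsilon=\min(\nu/14,\eta\vartheta/2)$.

**Part (ii).** The relations (2.3) are in Lemma 2.6(a). The projection of $V_t$ on the sums $\sum g_i(X_i)$ is $\sum_iE(V_t\mid X_i)$. Its variance is $nED_{t,1}^2$, which tends to zero. Since $T(\widehat f_h)-V_t/(nh^{2k+d/2})$ is itself such a sum, (2.4) follows.

**Part (iii).** By parts (i) and (ii), it suffices to prove the corresponding statement for $\overline\Gamma_t=\Gamma_t/\|\Gamma_t\|_2$. By symmetry we need only consider the plus sign.

Regular variation allows us to cover the windows with $2^j\le n<2^{j+1}$ by $j^{\gamma+o(1)}$ sets of diameter at most one. On each of them $E\sup\overline\Gamma_t\le C$, by (2.19) and the lower bound on $v$. Gaussian concentration ([3], Theorem 5.8) gives
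$$P\{\sup\overline\Gamma_t>C+x\}\le e^{-x^2/2}.$$
For $\epsilon>0$ take $x^2=2(1+\gamma+\epsilon)\log j$. The Borel–Cantelli lemma gives the upper bound in (2.5).

For the lower bound, fix $\epsilon\in(0,1)$ and a large integer $M$. Consider the points $(n,h)$ with $n=M^j$, $j\ge j_0$, and $h=a_nM^i\le b_n$, $i\ge0$. For $n<n'$, (2.10) gives
$$|EV_sV_t|\le\sum_{i\le n}\|D_{s,i}\|_2\|D_{t,i}\|_2\le C\sqrt{n/n'}.$$
For $n=n'$ we have Lemma 2.6(b). So if $M$ and $j_0$ are large, the correlation of $\overline\Gamma$ at any two distinct points is at most $\epsilon$.

List the points as $t_1,t_2,\dots$ in order of increasing $n$. There are $j^{1+\gamma+o(1)}$ of them up to level $j$, so $\log l\sim(1+\gamma)\log\log n$ at $t_l$. The Sudakov–Fernique comparison with independent normal variables gives
$$E\max_{i\le l}\overline\Gamma_{t_i}\ge(1+o(1))\sqrt{2(1-\epsilon)\log l}.$$
By Gaussian concentration, the maximum differs from its mean by $O_p(1)$. Passing to a subsequence, we conclude that almost surely
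$$\limsup_{l\to\infty}\overline\Gamma_{t_l}/\sqrt{2\log l}\ge\sqrt{1-\epsilon}.$$
Letting $\epsilon\downarrow0$ finishes the proof. □

## 3. Applications of the Gaussian representation

### 3.1. Consistency

The consistency theorem of [15] requires $\lambda/\log n\to\infty$. The logarithm can be dropped, and for $k\ge1$ the condition that remains cannot be weakened in general.

**Theorem 3.1.** *Assume (F.i), (K.i) and (Φ.i).*

*(i) If $h=h_n\to0$ and $\lambda\to\infty$, then $T(\widehat f_h)\to T(f)$ almost surely. Under (K.ii) this holds uniformly in $a_n\le h\le b_n$, whenever $b_n\to0$ and $na_n^{2k+d}\to\infty$.*

*(ii) If (K.ii) and (Φ.ii) also hold, $k\ge1$ and $\lambda\to\lambda_0\in(0,\infty)$, then almost surely*
$$T(\widehat f_h)\to T(f)+\frac{m(\lambda_0)}{\lambda_0}=\int E\,\Phi\Big(Jf(x)+\sqrt{f(x)/\lambda_0}\;\xi(0)\Big)dx.$$

*Proof.* As $h\to0$, $Jf_h$ stays bounded and converges to $Jf$ in $L_1$. Hence $T(f_h)\to T(f)$. Since $\int W_t(x)\,dx=0$, we have
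$$S_n(h)=\lambda^{-1/2}\langle\nabla\Phi(Jf_h)-\nabla\Phi(0),W_t\rangle,$$
and so
$$|T(\widehat f_h)-T(f_h)|\le C\big(\|W_t\|/\sqrt\lambda+\|W_t\|^2/\lambda\big).$$
By (2.8) with $p=4\log n$, we have $\|W_t\|^2\le C(1+h^d\log n)$ outside an event of probability at most $n^{-4}$. Furthermore,
$$h^d\log n/\lambda\le n^{-d/(2k+d)}\log n\qquad\text{when }\lambda\ge1.$$
This proves (i) for a single sequence. For uniformity, use a grid of mesh $1/n$ in $\log h$. It has $O(n\log n)$ points, and (K.ii) gives $\|W_{n,h}-W_{n,h'}\|\le C\sqrt n\,|\log(h/h')|$.

In (ii), $|Z_h|\le Ch^{-k}$ and $nh^{2k}$ grows like a power of $n$. So $S_n(h)\to0$ almost surely, by Hoeffding's inequality. Theorem 2.1 gives $R_n-ER_n\to0$ almost surely, and (2.3) gives the limit of $ER_n$. □

### 3.2. Central limit theorem

Define
$$s_n^2=\frac{\operatorname{Var}Z_h(X)}n+\frac{v(\lambda)}{n^2h^{4k+d}}.$$
The next theorem needs only $k$ derivatives of $f$, whereas the central limit theorem of [15] uses $2k$.

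**Theorem 3.2.** *Under the assumptions of Theorem 2.2, let $h=h_n\to0$, $nh^d\to\infty$ and $\liminf v(\lambda)>0$. Then $\operatorname{Var}T(\widehat f_h)\sim s_n^2$ and*
$$\{T(\widehat f_h)-ET(\widehat f_h)\}/s_n\to_dN(0,1).$$

*Proof.* Put $a=1/(nh^{2k+d/2})$, so that $a\le Cs_n$, and let $\overline Z_i=Z_h(X_i)-EZ_h(X)$. The standardized estimator is the sum of the martingale differences
$$M_i=(\overline Z_i/n+aD_{t,i})/s_n.$$
By Lemma 2.6(c), the cross terms contribute $o(1)$ to $\sum E_{i-1}M_i^2$ in $L_1$, term by term in absolute value. With (2.3) and (2.11), this gives
$$\sum EM_i^2\to1,\qquad\sum E|E_{i-1}M_i^2-EM_i^2|\to0.$$
Also $|\overline Z_i|/(ns_n)\le Ch^{-k}/(na)=Ch^{k+d/2}$. Hence $\sum E|M_i|^3\le C(h^{k+d/2}+\delta_t)\to0$. Now apply Lemma 2.7 with $\ell=1$. □

Suppose in addition that $\lambda\to\infty$, $v(\infty)>0$, $m(\infty)\ne0$ and $\operatorname{Var}Z_h(X)\to\sigma^2\in(0,\infty)$. Theorem 3.2, (2.3) and convergence of types then give
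$$\sqrt n\{T(\widehat f_h)-ET(\widehat f_h)\}\to_dN(0,\sigma^2)\iff nh^{4k+d}\to\infty,$$
$$\sqrt n\{T(\widehat f_h)-T(f_h)\}\to_dN(0,\sigma^2)\iff nh^{4k+2d}\to\infty.$$
For $d=1$ the second condition is the one imposed in [15]. In this nondegenerate case it is therefore necessary. The gap between the two conditions is caused entirely by the nonrandom term $ER_n(h)$.

### 3.3. Strong approximation of the estimator

With more smoothness, the linear term can be included in the coupling. Assume that $f$ has bounded weak derivatives up to order $2k$ and that $\Phi\in C^{k+2}$. Write $\Phi_\alpha=\partial\Phi/\partial y_\alpha$, and set
$$\mu=\sum_{|\alpha|\le k}(-1)^{|\alpha|}\partial^\alpha[\Phi_\alpha(Jf)],\qquad\sigma^2=\operatorname{Var}\mu(X),\qquad c_t=\frac1{\sqrt n}+\frac1{nh^{2k+d/2}}.$$

**Theorem 3.3.** *Under these assumptions and those of Theorem 2.2, part (i) of that theorem also holds with $V_t$ replaced by*
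$$\widetilde V_t=\{T(\widehat f_h)-ET(\widehat f_h)\}/c_t.$$
*If moreover $\sigma^2>0$, $h=h_n$ is regularly varying, $(n,h_n)\in\mathcal I$ for large $n$, and $\liminf v(\lambda)>0$, then almost surely*
$$\limsup_{n\to\infty}\ \pm\frac{T(\widehat f_h)-ET(\widehat f_h)}{s_n\sqrt{2\log\log n}}=1.$$

*Proof.* Define $\mu_h$ like $\mu$, with $f_h$ in place of $f$. Integration by parts gives $Z_h(y)=\int\mu_h(x)K_h(x-y)\,dx$. Now $\mu_h$ is a $C^1$ function of the derivatives of $f_h$ up to order $2k$. These derivatives are bounded, and they are Lipschitz in $\log h$ in the supremum norm. Therefore
$$|Z_h|\le C,\qquad|Z_h-Z_{h'}|\le C|\log(h/h')|,\qquad\operatorname{Var}Z_h(X)\to\sigma^2.$$

We have $\widetilde V_t=\omega_t\sqrt nS_n(h)+(1-\omega_t)V_t$, where $\omega_t=1/(\sqrt nc_t)\in[0,1]$ is Lipschitz for $\Delta$. The term $\sqrt nS_n(h)$ satisfies (2.10), and it satisfies (2.14) by Pinelis's inequality. Its increments have nonrandom conditional covariances. Their conditional covariances with the $D_{s,i}$ satisfy (2.11), by (2.9) and (2.12). Thus $\widetilde V$ has all the properties used to prove Theorem 2.2(i).

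For the second assertion, Theorem 3.2 gives $E\widetilde V_t^2\sim s_n^2/c_t^2$, and this ratio is bounded away from zero. The proof of Theorem 2.2(iii) applies with $a_n=b_n=h_n$. It does not need Lemma 2.6(b), since there is only one bandwidth for each $n$. □

### 3.4. Three examples

Let $d=1$, and keep the assumptions of Theorem 2.2. Only the last coordinate of $\xi$ is nonzero, and we regard
$$\Lambda(u)=\int K^{(k)}(u+z)K^{(k)}(z)\,dz$$
as a scalar. Write $\Phi_{kk}$ for the second derivative of $\Phi$ in its last variable. Then (2.1) gives
$$m(\infty)=\frac{\Lambda(0)}2\int\Phi_{kk}(Jf)f,\qquad v(\infty)=\frac12\int\Lambda^2\int\Phi_{kk}(Jf)^2f^2.$$
For finite $\lambda$, expand $\zeta_{\lambda,x}$ in Hermite polynomials. Every power of $\Lambda$ is positive definite and so has a nonnegative integral. Keeping only the term of degree two, we get
$$v(\lambda)\ge\frac12\int\Lambda^2\int f(x)^2\Big(E\,\Phi_{kk}\big(Jf(x)+\sqrt{f(x)/\lambda}\;\xi(0)\big)\Big)^2dx. \tag{3.1}$$

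In example (i) of (1.2), $k=0$. Here $v(\infty)>0$ unless $f\Phi''(f)=0$ almost everywhere. Outside that case, (2.5) holds for every regularly varying window in $\mathcal I$ for which $\gamma$ exists.

In example (ii), $R_n(h)=\int(\widehat f_h^{(k)}-f_h^{(k)})^2$, and $v=2\int\Lambda^2\int f^2$ does not depend on $\lambda$. For $0<\beta_1<\beta_2<1$, almost surely,
$$\limsup_{n\to\infty}\sup_{n^{-\beta_2}\le h\le n^{-\beta_1}}\frac{nh^{2k+1/2}|R_n(h)-ER_n(h)|}{\sqrt{\log\log n}}=2\sqrt v.$$

In example (iii), $k=1$ and $\Phi_{11}>0$. Strict convexity and (3.1) show that $m$ and $v$ are positive on $(0,\infty]$. Suppose that $f''$ is bounded and $\sigma^2>0$, and take $h=n^{-a}$. For $0<a<1/5$ the linear term governs the fluctuations of the estimator. For $1/5<a\le1/3$ the Gaussian remainder governs them. At $a=1/3$ the estimator converges almost surely to $T(f)+m(1)$, which exceeds $T(f)$. Even there it obeys the central limit theorem and the law of the iterated logarithm about its mean.

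## References

[1] Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7** 29–54.

[2] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[4] Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13** 425–441.

[5] Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* **30** 176–200.

[6] Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

[7] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

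[8] Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* **10** 721–752.

[9] Giné, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.* **35** 739–761.

[10] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[11] Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels. arXiv:2504.10866.

[12] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[13] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* **57** 351–386.

[14] Krebs, J. (2020). On the law of the iterated logarithm and strong invariance principles in stochastic geometry. arXiv:2002.09764.

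[15] Mason, D. M., Nadaraya, E. and Sokhadze, G. (2010). Integral functionals of the density. *IMS Collections* **7** 153–168.

[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[17] Singh, S. and Póczos, B. (2016). Exponential concentration of a density functional estimator. arXiv:1603.08584.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[19] Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.
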